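# Understanding Bag-of-Words Consistency: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Jin and Zhou (2010) gave error bounds for the similarity between two images when the visual words are drawn at random. Their main theorem concerns kernel density estimates and is derived through Rademacher complexity. In this paper, we give a short proof whose only imported concentration result is Hoeffding's lemma. One supermartingale does the work of the symmetrization, contraction and bounded difference inequalities, and neither an eigenfunction expansion nor a union bound is needed. The proof yields the published constants, uniformly over all admissible density estimates, and also covers their theorem for empirical distributions. Moreover, it removes from both bounds the factor that grows with the size of the vocabulary.

**Keywords** Bag of words model · Statistical consistency · Supermartingale

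## 1 Introduction

A bag-of-words representation describes an image by the fraction of its key points assigned to each visual word. Zhang et al. (2010) treat both the key points and the words as random samples, so that the similarity between two images becomes an estimate of a population quantity. They bound the error when each image is represented by its empirical distribution (their Theorem 3), and when it is represented by a kernel density estimate (their Theorem 4).

The latter is their main theorem. Its difficulty is that the density estimates may be fitted to the sampled words, so the bound must hold for a whole class of densities at once.

In this paper, we prove both theorems directly. In particular, we observe that

1. the largest deviation over the class is the last value of a *supermartingale*, whose initial value is bounded by the Cauchy–Schwarz inequality, and
2. the errors due to words and to key points can be *added by convexity*, without dividing the failure probability among them.

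The kernel enters only through the fact that the admissible densities are bounded.

Section 2 reviews earlier work and the origin of the ideas we use. Section 3 sets up the framework and contains the complete proofs. Section 4 compares them with other proofs, and Section 5 concludes.

## 2 Related Work

Zhang et al. (2010) follow the approach to density estimation of Shawe-Taylor and Dolia (2007). They estimate a Rademacher complexity using the eigenfunctions of the kernel, and then apply a contraction inequality and a generalization bound of Bartlett and Mendelson (2002). We know of no later proof of their theorem. Sutherland and Schneider (2015) study the related problem of comparing two samples through random Fourier features.

Our ingredients have well-known antecedents. Comparing two maximizers, one coordinate at a time, is the idea behind the contraction inequality (Ledoux and Talagrand, 1991), particularly in the proof of Meir and Zhang (2003) and its vector extension by Maurer (2016). Maurer and Pontil (2019) carry out symmetrization and such a comparison within one induction. These are the closest arguments to our Lemma 2. Exchanging a sample point with an independent copy is standard in stability analysis (Bousquet and Elisseeff, 2002). A potential that keeps the observed past and replaces the future by random signs is the "random playout" relaxation of Rakhlin et al. (2012), and we bound its exponential moment as in Azuma (1967).

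Lemma 1(a) is a form of the triangle inequality for sub-Gaussian variables. General versions appear in Pinelis (2013) and in Grünwald et al. (2023), who also point out its advantage over a union bound. Our contribution is to combine these ideas into one short argument that reaches the stated constants.

## 3 A Direct Analysis of the Bag-of-Words Representation

We first recall the framework, and then treat the two kinds of estimates in turn.

### 3.1 The Statistical Framework

Let $\mathcal X\subseteq\mathbb R^d$ be the feature space. A visual word is a function $f=f(\cdot\,;\boldsymbol v):\mathcal X\to[0,1]$ with a random center $\boldsymbol v$. Zhang et al. use $f(\boldsymbol x;\boldsymbol v)=I(\|\boldsymbol x-\boldsymbol v\|\le\rho)$, but any jointly measurable choice will do. Let $f_1,\dots,f_m$ be independent copies of $f$. We write $\mathbb E_f$ for the expectation over a fresh word and $\hat{\mathbb E}_f$ for the average over $f_1,\dots,f_m$, and we put
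$$V=\mathbb E_f\int f(\boldsymbol x)\,d\boldsymbol x .$$

Fix two images $\mathcal I_i,\mathcal I_j$. Image $\mathcal I_i$ has $n_i\ge n$ key points, drawn independently from $q_i$, with empirical distribution $\hat q_i$. The same holds for $\mathcal I_j$. The words are independent of the key points, as the concentration steps of Zhang et al. also require. The two images may depend on each other, and $i=j$ is allowed.

For probability distributions $p,q$ on $\mathcal X$, let
$$p[f]=\int f\,dp,\qquad g(f;p,q)=p[f]\,q[f].$$
Since both factors lie in $[0,1]$,
$$|g(f;p,q)-g(f;p',q')|\le|p[f]-p'[f]|+|q[f]-q'[f]|. \tag{1}$$
Abbreviate $g(f)=g(f;q_i,q_j)$ and $\hat g(f)=g(f;\hat q_i,\hat q_j)$. The true similarity and its bag-of-words estimate are
$$s_{ij}=\mathbb E_f\,g(f),\qquad \hat s_{ij}=\hat{\mathbb E}_f\,\hat g(f).$$
Throughout, $\delta\in(0,1)$ is fixed and
$$\varepsilon=\sqrt{\frac{\ln(2/\delta)}{2m}}+2\sqrt{\frac{\ln(2/\delta)}{2n}} .$$

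### 3.2 Statistical Consistency of Random Quantization

We begin with the one result that we import.

**Theorem 1** *(Hoeffding's lemma; Hoeffding, 1963) If $Y$ takes values in an interval of length $1$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for every real $\lambda$.*

**Definition 1** *A random variable $Y$ has scale $c>0$ if $\mathbb Ee^{\lambda Y}\le2e^{\lambda^2c^2/8}$ for all $\lambda>0$.*

The property is preserved if we decrease $Y$, increase $c$, or multiply both by the same positive number.

**Lemma 1**

*(a) If $Y_1,Y_2$ have scales $c_1,c_2$, then $Y_1+Y_2$ has scale $c_1+c_2$, whatever their dependence.*

*(b) If $Y$ has scale $c$, then $Y\le c\sqrt{\ln(2/\delta)/2}$ with probability at least $1-\delta$.*

*(c) If $S$ is the average of $r$ independent $[0,1]$-valued variables, then $|S-\mathbb ES|$ has scale $1/\sqrt r$.*

*Proof* (a) With $c=c_1+c_2$, convexity gives
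$$\mathbb Ee^{\lambda(Y_1+Y_2)}\le\frac{c_1}{c}\,\mathbb Ee^{\lambda cY_1/c_1}+\frac{c_2}{c}\,\mathbb Ee^{\lambda cY_2/c_2}\le2e^{\lambda^2c^2/8}.$$

(b) For $t>0$, Markov's inequality with $\lambda=4t/c$ gives $\Pr(Y>ct)\le2e^{-2t^2}$.

(c) By Theorem 1 and independence, $\mathbb Ee^{\pm\lambda(S-\mathbb ES)}\le e^{\lambda^2/(8r)}$. Add the two bounds. ∎

#### 3.2.1 Empirical Estimate of $q_i(\boldsymbol x)$

Let $D=\hat{\mathbb E}_f|\hat g(f)-g(f)|$ be the error caused by sampling the key points.

**Theorem 2** *The variable $D$ has scale $2/\sqrt n$. With probability at least $1-\delta$, we have $|\hat s_{ij}-s_{ij}|\le\varepsilon$.*

*Proof* By (1),
$$D\le\frac1m\sum_{k=1}^m\Big(|\hat q_i[f_k]-q_i[f_k]|+|\hat q_j[f_k]-q_j[f_k]|\Big).$$
Each of the $2m$ absolute values has scale $1/\sqrt n$, by Lemma 1(c) applied conditionally on the words. So $D$ has scale $2/\sqrt n$ by (a). Next,
$$|\hat s_{ij}-s_{ij}|\le|\hat{\mathbb E}_fg(f)-\mathbb E_fg(f)|+D.$$
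The right side has scale $1/\sqrt m+2/\sqrt n$ by (c) and (a), and (b) finishes the proof. ∎

**Remark** Theorem 3 of Zhang et al. is this bound with $\ln(4m^2/\delta)$ in place of $\ln(2/\delta)$ in the second term of $\varepsilon$, so it follows at once. The growth of their bound with $m$ comes from a union bound and is not a feature of the estimator.

#### 3.2.2 Kernel Density Estimate of $q_i(\boldsymbol x)$

Fix $M>0$, and let $W$ be the set of pairs $w=(p,q)$ of probability densities with $\int p^2\le M$ and $\int q^2\le M$. We regard $W$ as a subset of the Hilbert space $L^2(\mathcal X)\times L^2(\mathcal X)$, so that $\|w\|^2\le2M$. We may assume that $W$ is nonempty and $V<\infty$, since otherwise Theorem 3 below is trivial. Define
$$\ell_w(f)=|g(f;p,q)-g(f)|\in[0,1],\qquad\bar\ell_w=\mathbb E_f\,\ell_w(f),$$
$$U=\sup_{w\in W}\big(\bar\ell_w-\hat{\mathbb E}_f\,\ell_w(f)\big),\qquad\gamma=\sqrt{32MV/m}.$$

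**Lemma 2** *The variable $U-\gamma$ has scale $1/\sqrt m$.*

*Proof* We have $\mathbb E_f\|f\|_2^2\le V$, so by (1) the expression in the supremum is almost surely continuous in $w$. By separability and monotone convergence, it suffices to prove the lemma with $W$ replaced by a finite subset.

Draw a word $f$, and let $\xi$ be one of the four vectors $(\pm4f,0)$, $(0,\pm4f)$, chosen uniformly. Then $\xi$ is symmetric and $\mathbb E\|\xi\|^2\le16V$. For fixed $w=(p,q)$ and $w'=(p',q')$, inequality (1) gives
$$\ell_{w'}(f)-\ell_w(f)\le|\langle p-p',f\rangle|+|\langle q-q',f\rangle|=\tfrac12\,\mathbb E\big[\,|\langle w-w',\xi\rangle|\;\big|\;f\,\big]. \tag{2}$$

Take independent copies $\xi_1,\dots,\xi_m$ of $\xi$, independent of $f_1,\dots,f_m$. For $0\le k\le m$, set
$$Z_k=\mathbb E_{\xi_{k+1},\dots,\xi_m}\max_{w\in W}\Big[\sum_{t\le k}\big(\bar\ell_w-\ell_w(f_t)\big)+\sum_{t>k}\langle w,\xi_t\rangle\Big].$$
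Then $Z_m=mU$. Since the $\xi_t$ are independent and centered, the Cauchy–Schwarz inequality gives
$$Z_0\le\sqrt{2M}\,\Big(\mathbb E\Big\|\sum_t\xi_t\Big\|^2\Big)^{1/2}\le\sqrt{2M}\sqrt{16mV}=m\gamma .$$

We claim that $\mathbb E[Z_k\mid f_1,\dots,f_{k-1}]\le Z_{k-1}$. Fix $f_t$ for $t<k$ and $\xi_t$ for $t>k$, and let $A(w)$ be the sum of the terms with $t\ne k$ in the bracket. Let $u=u(f)$ maximize $A(w)+\bar\ell_w-\ell_w(f)$, with ties broken in a fixed order. Let $u'$ be a copy of $u$ independent of $(f,\xi)$. Then $\mathbb EA(u)=\mathbb EA(u')$ and $\mathbb E\bar\ell_u=\mathbb E\ell_{u'}(f)$. Therefore
$$
\begin{aligned}
\mathbb E\max_w\big[A(w)+\bar\ell_w-\ell_w(f)\big]
&=\mathbb E\big[\tfrac12A(u)+\tfrac12A(u')+\ell_{u'}(f)-\ell_u(f)\big]\\
&\le\tfrac12\,\mathbb E\big[A(u)+A(u')+|\langle u-u',\xi\rangle|\big]\\
&\le\tfrac12\,\mathbb E\max_w\big[A(w)+\langle w,\xi\rangle\big]+\tfrac12\,\mathbb E\max_w\big[A(w)-\langle w,\xi\rangle\big]\\
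&=\mathbb E\max_w\big[A(w)+\langle w,\xi\rangle\big].
\end{aligned}
$$
The first inequality is (2), applied conditionally on $f$ and $u'$. For the second, insert $u$ in one maximum and $u'$ in the other, according to the sign of $\langle u-u',\xi\rangle$. The last equality is the symmetry of $\xi$. Averaging over $\xi_{k+1},\dots,\xi_m$ proves the claim.

Finally, since $0\le\ell_w\le1$, changing $f_k$ alone changes $Z_k$ by at most $1$. Theorem 1 and the claim thus give, for $\lambda>0$,
$$\mathbb E\big[e^{\lambda Z_k/m}\mid f_1,\dots,f_{k-1}\big]\le e^{\lambda Z_{k-1}/m+\lambda^2/(8m^2)} .$$
Iterating from $k=m$ down to $k=1$ yields $\mathbb Ee^{\lambda U}\le e^{\lambda\gamma+\lambda^2/(8m)}$. ∎

The two errors can now be added.

**Theorem 3** *With probability at least $1-\delta$, simultaneously for all $(p,q)\in W$,*
$$\mathbb E_f|g(f;p,q)-g(f)|\le\hat{\mathbb E}_f|g(f;p,q)-\hat g(f)|+\sqrt{\frac{32MV}{m}}+\varepsilon. \tag{3}$$

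*Proof* For every $w=(p,q)\in W$,
$$\bar\ell_w\le\hat{\mathbb E}_f\,\ell_w(f)+U\le\hat{\mathbb E}_f|g(f;p,q)-\hat g(f)|+D+U .$$
By Lemma 2, Theorem 2 and Lemma 1(a), the variable $D+U-\gamma$ has scale $1/\sqrt m+2/\sqrt n$. By Lemma 1(b), it is at most $\varepsilon$ with probability at least $1-\delta$. ∎

To recover the theorem of Zhang et al., let $\kappa$ be a nonnegative kernel with reproducing kernel Hilbert space $\mathcal H_\kappa$, and let $C_\kappa=\sup_{\boldsymbol x,\boldsymbol z}\sqrt{\kappa(\boldsymbol x,\boldsymbol z)}<\infty$. Their class $\mathcal F_D$ consists of the probability densities $p$ with $\|p\|_{\mathcal H_\kappa}\le B$.

**Corollary 4** *(Theorem 4 of Zhang et al., 2010) Let $\tilde q_i,\tilde q_j\in\mathcal F_D$ be density estimates, which may depend in any way on the key points and the words. With probability at least $1-\delta$,*
$$
\begin{aligned}
\mathbb E_f|g(f;\tilde q_i,\tilde q_j)-g(f;q_i,q_j)|\le{}&\hat{\mathbb E}_f|g(f;\tilde q_i,\tilde q_j)-g(f;\hat q_i,\hat q_j)|\\
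&+2\Big(2BC_\kappa\frac{V}{\sqrt m}+\frac1{\sqrt m}\Big)+\sqrt{\frac{\ln(8/\delta)}{2m}}+2\sqrt{\frac{\ln(8m^2/\delta)}{2n}} .
\end{aligned}
$$

*Proof* Every $p\in\mathcal F_D$ satisfies $p(\boldsymbol x)=\langle p,\kappa(\boldsymbol x,\cdot)\rangle_{\mathcal H_\kappa}\le BC_\kappa$, and hence $\int p^2\le BC_\kappa$. Apply Theorem 3 with $M=BC_\kappa$. We have $\sqrt{32MV}\le4MV+2$, because $(4MV-2)^2\ge0$. Also, $\varepsilon$ is at most the sum of the last two terms. ∎

**Remark** The original hypothesis $q_i,q_j\in\mathcal F_D$ is not needed. Moreover, Lemma 2 serves only for estimates that depend on the words. Suppose that $\tilde w=(\tilde q_i,\tilde q_j)$ is computed from the key points alone, as with uniform kernel weights and a fixed bandwidth. Then $\bar\ell_{\tilde w}-\hat{\mathbb E}_f\ell_{\tilde w}(f)$ has scale $1/\sqrt m$, by Lemma 1(c) applied conditionally on the key points. Using it in place of $U$ proves (3) for $\tilde w$ without the term $\sqrt{32MV/m}$.

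## 4 Comparison with Other Proofs

The proof of Zhang et al. uses McDiarmid's inequality, a Rademacher generalization bound, a contraction inequality, an eigenfunction expansion and a union bound over the words. In our proof, Lemma 2 replaces the first three, the one-line estimate $\int p^2\le BC_\kappa$ replaces the expansion, and Lemma 1(a) replaces the union bound.

The direct argument also avoids three steps that are not justified as printed. In the numbering of their paper, these are the following.

- The first inequality of (28) drops a factor $\mathbb E_j[f_k]\le1$ from a signed sum, although that factor varies with the supremum.
- The term $\sqrt{8\ln(4/\delta)/m}$ in (35) is missing from (39).
- Inequality (18) is used with failure probability $\delta/2$, but its right side is the one for $\delta$.

Theorem 2 and Corollary 4 show that both published statements are nevertheless true with their stated constants.

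One can also bound $\mathbb EU$ with standard tools, in two natural ways. Symmetrization followed by the vector contraction inequality of Maurer (2016), with Lipschitz constant $\sqrt2$, gives $8\sqrt{MV/m}$. This exceeds the published term $(4MV+2)/\sqrt m$ when $MV$ is near $1/2$. Alternatively, the identity $g(f;p,q)=\langle p\otimes q,f\otimes f\rangle$ allows scalar contraction and gives $2M\sqrt{\mathbb E_f(\int f)^2/m}$. This suffices when all words have the same volume, but in general it is not controlled by $V$. Both routes need symmetrization, contraction and McDiarmid's inequality as three separate results, the last two each with its own induction. Lemma 2 makes a single pass over the words and requires no equality of volumes.

## 5 Conclusion

We have derived both consistency theorems of Zhang et al. (2010) from Hoeffding's lemma, using one supermartingale and one convexity inequality. The resulting bounds are no larger than the published ones, their deterministic error terms decrease with the number of visual words, and they require only an $L^2$ bound on the density estimates. Like the original analysis, they concern a fixed pair of images and words drawn independently of the key points. Vocabularies obtained by clustering those same key points would need a further argument.
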